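\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\bE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vw}{\mathbf w}
\newcommand{\vr}{\mathbf r}
\newcommand{\vd}{\mathbf d}
\newcommand{\vo}{\mathbf o}
\newcommand{\vv}{\mathbf v}
\newcommand{\vl}{\boldsymbol\ell}
\newcommand{\RSet}{\mathtt R}
\newcommand{\Scan}{\textsc{Scan}}

\title{Certifying Partial Monotonicity in Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monotonicity ratio $m$ of a non-negative submodular function measures how much of a set's value survives the addition of elements. Mualem and Feldman showed that the guarantees of standard maximization algorithms improve with $m$. To apply these guarantees, they had to bound $m$ by hand for each objective function.

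We determine how far this step can be automated. Let $\delta=1/m-1$. For all $0<a<b$, distinguishing $\delta\le a$ from $\delta\ge b$ on $n$ elements takes $\exp(\Theta(n/\rho))$ value queries, up to a polynomial factor, where
\[
\rho=\max\left\{\sqrt{\frac ba},\ \frac{b^2}{a(1+a)}\right\}.
\]
In particular, the optimal polynomial time approximation factor is $\Theta(\sqrt{n/\log n})$ for $m$ and $\Theta((n/\log n)^2)$ for $1-m$. Although $m=1$ can be tested with $n+1$ queries, no efficient algorithm distinguishes $m\ge1-n^{-1/4}$ from $m\le n^{-1/4}$.

We also show that the benefit of near monotonicity can be certified even when near monotonicity itself cannot. Given any non-negative submodular function and a matroid, one can efficiently find either a proof that $\delta>\eps^3$ or a $(1-1/e-O(\eps))$-approximate solution.
\end{abstract}

\section{Introduction}

Monotonicity has a large effect on the approximability of submodular maximization. Under a matroid constraint, the optimal approximation ratio is $1-1/e$ for monotone objectives~\cite{CCPV,NW}, and it is a constant between $0.464$ and $0.471$ for general non-negative objectives~\cite{AD,AL,CGLSZ}. Many objectives used in machine learning lie between these two classes, because they combine a monotone term with a mild penalty for redundancy.

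The \emph{monotonicity ratio} captures this situation. For a non-negative set function $f$ over a ground set $\cN$, it is the largest $m\in[0,1]$ such that $f(T)\ge m\cdot f(S)$ whenever $S\subseteq T\subseteq\cN$. It was defined by Iyer~\cite{Iyer} and, independently, by Mualem and Feldman~\cite{MF}, who studied it systematically. They proved, for example, that Measured Continuous Greedy obtains a ratio of $m(1-1/e)+(1-m)/e-o(1)$ under a matroid constraint.

The algorithms analyzed in~\cite{MF} do not need to know $m$, but a user who wants to know how good their output is needs a lower bound on it. Indeed, the experiments of~\cite{MF} convert lower bounds on $m$ into upper bounds on the optimal value. These lower bounds are proved separately for each application, and Mualem and Feldman remark that computing $m$ in general appears to be difficult. Can their approach be upgraded to work for a function given only by a value oracle? There is some reason for hope, since a submodular function has $m=1$ if and only if $f(\cN\setminus\{u\})\le f(\cN)$ for every $u\in\cN$. In this paper we determine the extent to which such an upgrade is possible.

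\subsection{Our Results}

A \emph{pair} means two sets $S\subseteq T\subseteq\cN$, and its \emph{defect} is $f(S)/f(T)-1$. Here $0/0=1$, and $x/0=\infty$ for $x>0$. The largest defect of a pair is $\delta(f)=1/m-1$. For $0<a<b<\infty$, the problem $\mathrm{Gap}(a,b)$ is to distinguish, with success probability at least $2/3$, between $\delta(f)\le a$ and $\delta(f)\ge b$. The input is a value oracle for a non-negative submodular function $f$ on $n$ elements. Our main result determines the complexity of this problem for all $a$ and $b$, which may depend on $n$.

\begin{theorem}\label{thm:main}
Let $\rho=\max\{\sqrt{b/a},\,b^2/(a(1+a))\}$. There are absolute constants $c,C>0$ such that every randomized algorithm for $\mathrm{Gap}(a,b)$ makes at least $c\cdot e^{cn/\rho}$ queries in the worst case, and some algorithm solves this problem in time $\mathrm{poly}(n)\cdot e^{Cn/\rho}$.
\end{theorem}

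Hence, $\mathrm{Gap}(a,b)$ can be solved in polynomial time exactly when $\rho=\Omega(\nu)$, where $\nu=n/\log n$. This condition has three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Range of $b$ & $b\le1/\nu$ & $1/\nu\le b\le\sqrt\nu$ & $b\ge\sqrt\nu$\\\hline
Tractable if and only if & $a=O(b/\nu^2)$ & $a=O(b^2/\nu)$ & $a=O(b/\sqrt\nu)$
\end{tabular}
\end{center}
In terms of the monotonicity ratio, we get the following bounds.

\begin{corollary}\label{cor:main}
Let $\gamma\ge2$. Up to factors polynomial in $n$, the number of queries that is necessary and sufficient
\begin{enumerate}
\item to approximate $m$ within a factor of $\gamma$ is $\exp(\Theta(n/\gamma^2))$;
\item to approximate $1-m$ within a factor of $\gamma$ is $\exp(\Theta(n/\sqrt\gamma))$;
\item to distinguish $m\ge1-\eps$ from $m\le m_0$ is $\exp(\Theta(\eps n))$, for every fixed $m_0\in(0,1)$ and every $0<\eps<1-m_0$.
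\end{enumerate}
\end{corollary}

Thus, the application-specific arguments of~\cite{MF} have no efficient black box replacement. Even the weak statement ``$m>0.01$'' cannot be certified in general once $1-m$ is $\omega(\log n/n)$.

The lower bounds use two constructions. The first hides a loss of value at a cheap set, and lets the loss be seen only at sets of much higher value, relative to which it is negligible. It is built from the matroids of~\cite{GHIM,SF}, and for $a\ge1$ the lower bound is an easy consequence of those works. The second construction makes the visible loss quadratically smaller than the true loss. It hides a bisection, as in~\cite{FMV,Vondrak}. The smoothing used in those works incurs an additive error that would overwhelm a small defect, so we give a smoothing that has no error at the hidden set.

One might expect these lower bounds to rule out black box certification of the improved approximation ratios as well. Our last result shows that, near $m=1$, they do not.

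\begin{theorem}\label{thm:certify}
For every $\eps\in(0,1/2]$, there is a randomized $\mathrm{poly}(n,1/\eps)$ time algorithm that, given any non-negative submodular function $f$ and a matroid, outputs an independent set $I$ and a pair. With probability at least $2/3$, either the pair has defect larger than $\eps^3$, or $f(I)\ge(1-1/e-15\eps)\cdot f(OPT)$, where $OPT$ is an optimal independent set.
\end{theorem}

Under a \emph{promise} that $\delta(f)\le\eps^3$, a better ratio already follows from~\cite{MF}. Theorem~\ref{thm:certify} needs no promise. Suppose that $15\eps<1-1/e$, and that we announce $f(I)/(1-1/e-15\eps)$ as an upper bound on $f(OPT)$ whenever the pair has defect at most $\eps^3$. Then a bound is always announced when $\delta(f)\le\eps^3$, and for every input a false bound is announced with probability at most $1/3$. Repetition makes this probability exponentially small. In contrast, verifying the promise takes $2^{\Omega(n)}$ queries for every constant $\eps$.

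\subsection{Additional Related Work}

We are not aware of previous bounds on the complexity of estimating the monotonicity ratio. Bai and Bilmes~\cite{BB} proved that two other parameters, the submodularity ratio and the generalized curvature, cannot be computed with polynomially many queries. The closest problem to ours is optimizing the ratio of two monotone submodular functions. Bai et al.~\cite{BIWB} gave an $O(\sqrt n\log n)$-approximation for it using~\cite{GHIM}, and the functions of~\cite{GHIM,SF} give a lower bound of $\Omega(\sqrt{n/\log n})$. Our algorithm matches this lower bound (see the remark at the end of Section~\ref{sec:upper}). Instance-specific upper bounds on the optimal value were studied for monotone objectives in~\cite{BQS,ZTT}.

\section{Preliminaries and Basic Observations}

Throughout, $f\colon2^\cN\to\mathbb R_{\ge0}$ is submodular and $n=|\cN|\ge1$. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. A set is \emph{small} if it has at most one element. Non-negative submodular functions are subadditive, so $f(S)$ is at most $n$ times the largest value of a small subset of $S$. Oracle queries and operations on real numbers are charged unit time.

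Let $g(S)=\min_{T\supseteq S}f(T)$, and let $\bar S$ denote a superset of $S$ attaining this minimum. Both can be computed in polynomial time by submodular minimization~\cite{Fujishige}. The following properties are standard.

\begin{lemma}\label{lem:closure}
The function $g$ is monotone and submodular, and $0\le g\le f$. Furthermore, if $S\subseteq\bar Y$, then some set $T$ with $S\subseteq T\subseteq\bar Y$ has $f(T)=g(S)$.
\end{lemma}
\begin{proof}
Monotonicity and the bounds on $g$ are immediate. For all sets $S$ and $Y$,
\[
g(S)+g(Y)\ge f(\bar S\cup\bar Y)+f(\bar S\cap\bar Y)\ge g(S\cup Y)+g(S\cap Y).
\]
Since $f(\bar S\cup\bar Y)\ge g(Y)$, the first inequality also gives $f(\bar S\cap\bar Y)\le g(S)$. Thus, we can take $T=\bar S\cap\bar Y$.
\end{proof}

\begin{lemma}[Lemma 2.2 of~\cite{BFNS}]\label{lem:sampling}
Let $h$ be a non-negative submodular function, and let $R$ be a random set containing each element with probability at most $p$, not necessarily independently. Then $\bE[h(R)]\ge(1-p)\cdot h(\varnothing)$.
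\end{lemma}

Two of our algorithms use the following procedure, which we call \emph{Random Deletion}. It gets a set $W$ and a probability $p$, starts with $Y=W$, and examines each element $u\in W$ once. If $f(Y-u)>f(Y)$, it deletes $u$ from $Y$ with probability $p$. The procedure and its analysis are modeled on Sample Greedy~\cite{FHK}. The point of the next bound is that it does not deteriorate when $f(W)$ is large.

\begin{lemma}\label{lem:deletion}
The output of Random Deletion obeys $f(Y)\ge f(W)$, and for all $S\subseteq T\subseteq W$,
\[
\bE[f(Y)-f(W)]\ge p\cdot[(1-p)f(S)-f(T)].
\]
\end{lemma}
\begin{proof}
Let $Y_u$ be the current set when $u$ is examined, and let $c_u=\max\{0,-f(u\mid Y_u-u)\}$. Deleting $u$ gains $c_u$, so the expected total gain is $p\cdot\bE[\sum_uc_u]$.

By submodularity, every $u\in T\setminus Y$ has $c_u\ge f((T\cap Y_u)-u)-f(T\cap Y_u)$. These terms telescope to $f(T\cap Y)-f(T)$. Similarly, every $u\in(T\setminus S)\cap Y$ has $c_u\ge f((T\cap Y)-u)-f(T\cap Y)$, and by submodularity these terms add up to at least $f(S\cap Y)-f(T\cap Y)$. Hence, $\sum_uc_u\ge f(S\cap Y)-f(T)$. Finally, applying Lemma~\ref{lem:sampling} to $h(R)=f(S\setminus R)$ and the set of deleted elements gives $\bE[f(S\cap Y)]\ge(1-p)f(S)$.
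\end{proof}

\section{Inapproximability of the Monotonicity Ratio}\label{sec:lower}

In this section we prove the lower bound of Theorem~\ref{thm:main}. Fix $0<a<b$, and let
\[
q=2\lfloor n/4\rfloor\qquad\text{and}\qquad r=\lfloor10^{-5}q/\rho\rfloor.
\]
Note that $\rho>1$. If $r<8$, then $n/\rho$ is bounded by an absolute constant, and the lower bound holds because at least one query is necessary. We therefore assume $r\ge8$.

\begin{theorem}\label{thm:lower}
There are a function $f_0$ and a random function $f_1$, both non-negative and submodular, such that $\delta(f_0)\le a$, $\delta(f_1)\ge b$ always, and $\Pr[f_1(S)\ne f_0(S)]\le2e^{-r/2}$ for every $S\subseteq\cN$.
\end{theorem}

To get the lower bound, fix the random bits of an algorithm that makes at most $J$ queries. By a union bound over the queries it makes on $f_0$, its executions on $f_0$ and $f_1$ differ with probability at most $2Je^{-r/2}$. Averaged over the random bits, this probability must be at least $1/3$. Thus, $J\ge e^{r/2}/6$.

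We prove Theorem~\ref{thm:lower} for $b\ge1/6$ in Section~\ref{ssc:large}, and for $b<1/6$ in Section~\ref{ssc:small}. Both constructions use at most $2q\le n$ elements and ignore the remaining ones.

\subsection{Inapproximability for Large Defects}\label{ssc:large}

Let $Q$ be a set of $q$ elements, let $k$ be an integer with $r\le k\le q$, and let $M=\lfloor rq/(8k)\rfloor$. Since $r\ge8$, we have $M\ge rq/(16k)$. For $S,A\subseteq Q$, define
\[
\varphi(S)=\min\{|S|,M+k\}\qquad\text{and}\qquad\varphi_A(S)=\min\{|S|,|S\setminus A|+r,M\}.
\]
Functions of the form $\varphi_A$ were used in~\cite{GHIM,SF}.

\begin{lemma}\label{lem:phi}
If $|A|\le k$, then $\varphi$ and $\varphi_A$ are monotone and submodular, and $\varphi-\varphi_A$ is non-negative and monotone. If $A$ is a uniformly random $k$-subset of $Q$, then $\Pr[\varphi_A(S)\ne\varphi_\varnothing(S)]\le e^{-r}$ for every $S\subseteq Q$.
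\end{lemma}
\begin{proof}
The function $\varphi$ is the rank function of a uniform matroid, and $\varphi_A$ is the rank function of the laminar matroid defined by $|I|\le M$ and $|I\cap A|\le r$. Let $u\notin S$. If $|S|<M+k$, then $\varphi(u\mid S)=1$. Otherwise, $|S\setminus A|\ge M$, and so $\varphi_A(u\mid S)=0$. In both cases $\varphi(u\mid S)\ge\varphi_A(u\mid S)$, which proves the first part.

For the second part, fix a subset $S'\subseteq S$ of size $\varphi_\varnothing(S)=\min\{|S|,M\}$. If $|S'\cap A|\le r$, then $S'$ is independent in the laminar matroid, and $\varphi_A(S)=\varphi_\varnothing(S)$. This fails with probability at most
\[
\binom Mr\left(\frac kq\right)^r\le\left(\frac{eMk}{rq}\right)^r\le\left(\frac e8\right)^r\le e^{-r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $b\ge1/6$]
Let $\lambda=2/(2+a)$, $j=\lceil\lambda(1+b)\rceil$ and $k=jr$. Since $\lambda(1+b)>1$ and $1+b\le7b$, we have $j\le28b/(2+a)$. Using $\rho\ge b^2/(a(1+a))$, we get
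\[
\frac{16j^2r}q\le\frac{16\cdot28^2}{10^5}\cdot\frac{a(1+a)}{(2+a)^2}\le\frac a{2+a}.
\]
This shows that $k\le q$, and also that $k/M\le16k^2/(rq)\le a/(2+a)$.

Add an element $z$ to $Q$, and define for every $S\subseteq Q$
\[
f_A(S)=\varphi(S)\qquad\text{and}\qquad f_A(S+z)=\lambda\varphi_A(S).
\]
Both expressions are submodular in $S$, and $f_A(z\mid S)=-(\varphi-\varphi_A)(S)-(1-\lambda)\varphi_A(S)$ is non-increasing in $S$. Thus, $f_A$ is non-negative and submodular. Let $f_0=f_\varnothing$, and let $f_1=f_A$ for a uniformly random $k$-subset $A$. The probability bound follows from Lemma~\ref{lem:phi}.

The function $f_0$ lies between $\lambda$ times and $1+k/M$ times the monotone function $S\mapsto\varphi_\varnothing(S\cap Q)$. Hence, $1+\delta(f_0)\le(1+k/M)/\lambda\le1+a$. On the other hand, $f_1(A)/f_1(A+z)\ge k/(\lambda r)\ge1+b$.
\end{proof}

\subsection{Inapproximability for Small Defects}\label{ssc:small}

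We now replace the element $z$ with a set $L$ of $q$ new elements. A hidden half $D$ of $L$ will be free to remove, while removing $s$ typical elements will cost $\psi(s)/q^2$, where
\[
\psi(s)=\left(\max\{0,\sqrt s-\sqrt r\}\right)^4.
\]
For $s>r$ we have $\psi'(s)=2s(1-\sqrt{r/s})^3$. Thus, $\psi$ is continuously differentiable, non-decreasing and convex. Moreover, $\psi(s)\le s^2$ always, and $\psi(s)\ge s^2/16$ for $s\ge4r$.

\begin{lemma}\label{lem:h}
For every $D\subseteq L$ there is a submodular function $h_D\colon2^L\to[0,1]$ with $h_D(L\setminus D)=h_D(L)=1$, such that the following holds for every $X\subseteq L$. First, $h_\varnothing(X)=1-\psi(|L\setminus X|)/q^2$. Second, if $D$ is a uniformly random $(q/2)$-subset of $L$, then $\Pr[h_D(X)\ne h_\varnothing(X)]\le e^{-r/2}$.
\end{lemma}
\begin{proof}
We modify the function $\psi(x+y)$ inside the region
\[
\Omega=\{(x,y)\in\mathbb R_{\ge0}^2\mid x-y>\sqrt{r(x+y)}\}.
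\]
For $x>r$, let $t=t(x)>r$ be the solution of $t+\sqrt{rt}=2x$, and let
\[
y_0(x)=t-x=\frac{t-\sqrt{rt}}2\qquad\text{and}\qquad\kappa(x)=\psi'(t).
\]
The functions $t$, $y_0$ and $\kappa$ are increasing, and $\Omega$ consists of the points with $x>r$ and $0\le y<y_0(x)$. The formula for $\psi'$ gives the identity $\psi(t)=y_0\kappa$. Differentiating it with respect to $x$ yields $\kappa t'=(t'-1)\kappa+y_0\kappa'$. Therefore,
\begin{equation}\label{eq:kappa}
\kappa'(x)=\frac{\kappa(x)}{y_0(x)}=4\left(1-\sqrt{r/t}\right)^2,
\end{equation}
which is also increasing in $x$.

Define $\pi(x,y)=y\kappa(x)$ inside $\Omega$, and $\pi(x,y)=\psi(x+y)$ outside $\Omega$. The gradients of the two pieces are $(y\kappa'(x),\kappa(x))$ and $(\psi'(x+y),\psi'(x+y))$. On the curve $y=y_0(x)$ both pieces have the value $\psi(t)$, and by~\eqref{eq:kappa} both have the gradient $(\kappa,\kappa)$. Hence, $\pi$ is continuously differentiable. Within each piece, both partial derivatives are non-decreasing in both variables. An axis-parallel line crosses the curve at most once, so this is true on all of $\mathbb R_{\ge0}^2$.

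Inside $\Omega$, the function $y\mapsto y\kappa(x)$ is the tangent of the convex function $y\mapsto\psi(x+y)$ at $y_0(x)$. Thus, $0\le\pi(x,y)\le\psi(x+y)$ everywhere. Also, $\pi(x,0)=0$ for every $x$, and $\pi(0,y)=\psi(y)$. It follows that
\[
h_D(X)=1-\pi\big(|D\setminus X|,\ |L\setminus(D\cup X)|\big)/q^2
\]
is submodular, lies in $[0,1]$, and takes the stated values.

Finally, let $s=|L\setminus X|$. If $h_D(X)\ne h_\varnothing(X)$, then the argument of $\pi$ lies in $\Omega$, which means that $|D\setminus X|>s/2+\sqrt{rs}/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, this happens with probability at most $e^{-r/2}$.
\end{proof}

We are now ready to combine the two constructions.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $b<1/6$]
Let $\beta=6b<1$ and $k=2r$. Then $M\ge q/32\ge r$. For $S\subseteq Q$ and $X\subseteq L$, define
\[
f_{A,D}(S\cup X)=\left(1-\frac{\beta|X|}q\right)\varphi(S)+\frac{\beta|X|}q\,\varphi_A(S)+r\,h_D(X).
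\]
This function is non-negative. The marginal of an element $u\in Q$ is a convex combination of $\varphi(u\mid S)$ and $\varphi_A(u\mid S)$, in which the weight of the smaller term grows with $X$. Hence, it is non-negative, and non-increasing in both $S$ and $X$. The marginal of an element $u\in L$ is $r\,h_D(u\mid X)-\beta(\varphi-\varphi_A)(S)/q$, which is also non-increasing in both. Thus, $f_{A,D}$ is submodular.

Let $f_0=f_{\varnothing,\varnothing}$, and let $f_1=f_{A,D}$ for uniformly random sets $A$ and $D$ of sizes $k$ and $q/2$. The probability bound follows from Lemmata~\ref{lem:phi} and~\ref{lem:h}. Furthermore,
\[
f_1(A\cup(L\setminus D))=(3-\beta/2)r\qquad\text{and}\qquad f_1(A\cup L)=(3-\beta)r,
\]
so $\delta(f_1)\ge\beta/6=b$.

It remains to bound $\delta(f_0)$. Since the elements of $Q$ have non-negative marginals, it suffices to consider pairs $(S\cup X,S\cup X')$ with $X\subseteq X'\subseteq L$. Let $s=|X'\setminus X|$ and $w=\varphi(S)-\varphi_\varnothing(S)\le2r$. As $\psi$ is convex and $\psi(0)=0$, we have $h_\varnothing(X')-h_\varnothing(X)\ge\psi(s)/q^2$. Therefore,
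\begin{equation}\label{eq:drop}
f_0(S\cup X)-f_0(S\cup X')\le\frac{\beta ws}q-\frac{r\psi(s)}{q^2}.
\end{equation}
If $|S|\le M$, then $w=0$, and the defect is not positive. Otherwise, $f_0(S\cup X')\ge M\ge q/32$. For $s\le4r$, the right side of~\eqref{eq:drop} is at most $8\beta r^2/q$. For $s\ge4r$, it is at most $r[2\beta(s/q)-(s/q)^2/16]\le16\beta^2r$. Thus,
\[
\delta(f_0)\le\max\left\{1536\,b\cdot\frac{r^2}{q^2},\ 18432\,b^2\cdot\frac rq\right\}\le a,
\]
where the last inequality holds since $r/q\le10^{-5}/\rho$, $\rho^2\ge b/a$ and $\rho\ge b^2/(2a)$.
\end{proof}

\section{Estimating the Monotonicity Ratio}\label{sec:upper}

In this section we show that the above lower bound is tight. Below, $\delta=\delta(f)$.

\begin{theorem}\label{thm:upper}
Let $1\le r\le n$ be an integer, and let $\nu=n/r$. There is an algorithm running in time $\mathrm{poly}(n)\cdot e^{2r}$ that, with probability at least $2/3$, outputs a pair of defect at least
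\[
2^{-18}\cdot\max\left\{\frac\delta{\nu^2},\ \min\left\{\frac{\delta^2}\nu,\frac\delta{\sqrt\nu}\right\}\right\}.
\]
\end{theorem}

The algorithm generates many pairs and outputs the one with the largest defect. It begins with the pairs $(U,\bar U)$ for all small sets $U$. Let $(S^*,T^*)$ be a pair of defect $\delta$. If $\delta=\infty$, then some small $U\subseteq S^*$ has $f(U)>0=g(U)$, and we are done. The case $\delta=0$ is trivial, so we assume $0<\delta<\infty$.

Since $(S^*,T^*)$ has the largest defect, $f(T^*)=g(S^*)>0$, and $S^*$ maximizes $f$ among the subsets of $T^*$. Thus, for both $h=f$ and $h=g$, there is a small set $U$ with $h(U)\le h(S^*)\le n\cdot h(U)$. By trying polynomially many options, we may assume that the algorithm knows $f(S^*)$ and $g(S^*)$ within a factor of $2$. After rescaling $f$, this means that it knows a number $B$ such that
\[
1/2\le g(S^*)\le1\qquad\text{and}\qquad(1+\delta)/4\le B\le f(S^*).
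\]

Our main tool is Algorithm~\ref{alg:scan}, which samples elements with probabilities inversely proportional to their marginals. As in the algorithms of Svitkina and Fleischer~\cite{SF}, we wait for a sample that is unusually well correlated with the optimum, and then exploit it using submodular minimization. We write $\mu(Z)=\sum_{u\in Z}\mu_u$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Scan(h,\theta,p)$}\label{alg:scan}
Let $Y\gets\varnothing$.\;
\ForEach{$u\in\cN$, in a fixed order}{
Let $\mu_u\gets\max\{0,h(u\mid Y)\}$.\;
Add $u$ to $Y$ with probability $\min\{p,\theta/\mu_u\}$.\;
}
\Return $Y$ and the weights $\mu_u$.
\end{algorithm}

For the analysis, define the \emph{$p'$-tilted} scan for $0<p'\le p$. It is identical to Algorithm~\ref{alg:scan}, except that the probability of adding an element of $S^*$ is raised to $p'$ whenever it is lower. In the tilted scan each element is still added with probability at most $p$, and $\bE[\mu(Y\setminus S^*)]\le n\theta$. A \emph{history} is a sequence of decisions for a prefix of the elements.

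\begin{lemma}\label{lem:tilt}
Consider a history in which the added elements of $S^*$ have total weight at most $w$. Its probability in Algorithm~\ref{alg:scan} is at least $e^{-p'w/\theta}$ times its probability in the $p'$-tilted scan.
\end{lemma}
\begin{proof}
The only decisions that tilting makes more likely are additions of elements $u\in S^*$ with $\theta/\mu_u<p'$. For such a decision, the ratio between the two probabilities is $\theta/(p'\mu_u)\ge e^{-p'\mu_u/\theta}$. The lemma follows by multiplying these ratios.
\end{proof}

\subsection{Analysis for Small Defects}

We first find a cheap set containing $S^*$, and then search for a loss of value inside it.

\begin{lemma}\label{lem:container}
Let $Y$ be the output of $\Scan(g,1/r,1)$. With probability at least $e^{-r}/2$, we have $S^*\subseteq Y$ and $g(Y)\le3\nu$.
\end{lemma}
\begin{proof}
The $1$-tilted scan adds all the elements of $S^*$, so submodularity gives $\mu(S^*)\le g(S^*)-g(\varnothing)\le1$. Since $g$ is monotone, $g(Y)=g(\varnothing)+\mu(Y)\le1+\mu(Y\setminus S^*)$. By Markov's inequality, $\mu(Y\setminus S^*)\le2\nu$ with probability at least $1/2$. It remains to apply Lemma~\ref{lem:tilt} with $w=1$.
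\end{proof}

\begin{lemma}\label{lem:smalldefect}
Given a set $Y\supseteq S^*$ with $g(Y)\le3\nu$, one can find in time $\mathrm{poly}(n)\cdot2^r$, with probability at least $1/2$, a pair of defect at least
\[
\max\left\{\frac\delta{12\nu^2},\ \frac{\delta^2}{96(1+\delta)\nu}\right\}.
\]
\end{lemma}
\begin{proof}
Let $W=\bar Y$, and note that $0<f(W)\le3\nu$. By Lemma~\ref{lem:closure}, there is a set $T$ with $S^*\subseteq T\subseteq W$ and $f(T)=g(S^*)$.

For the first bound, consider the function $Z\mapsto f(W\setminus Z)-f(W)$. It is submodular and vanishes at $\varnothing$, so it is subadditive on disjoint sets. By submodularity, its value at $T\setminus S^*$ is at least $f(S^*)-f(T)\ge\delta/2$. Partition $W$ into at most $2\nu$ blocks of size at most $r$, and try every subset $Z$ of every block. For one of them $f(W\setminus Z)-f(W)\ge\delta/(4\nu)$, and then the pair $(W\setminus Z,W)$ has defect at least $\delta/(12\nu^2)$.

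The first bound dominates the second when $\delta<1/n$, so assume $\delta\ge1/n$. By trying $O(\log n)$ powers of $1/2$, we get a value $p$ between $\delta/(4(1+\delta))$ and $\delta/(2(1+\delta))$. For this value, $(1-p)f(S^*)-f(T)\ge\delta/4$. Let $Y'$ be the output of Random Deletion on $W$. By Lemma~\ref{lem:deletion}, the pair $(Y',W)$ has expected defect at least $\delta^2/(48(1+\delta)\nu)$. Its defect lies in $[0,\delta]$, so it reaches half of this bound with probability at least $\delta/(96(1+\delta)\nu)=\Omega(n^{-2})$. Thus, $O(n^2)$ repetitions suffice.
\end{proof}

\subsection{Analysis for Large Defects}

When $\delta$ is large, a sample containing all of $S^*$ may be too expensive. We therefore scan according to $f$, and aim to catch only a fraction of $S^*$. If the caught elements have a large total weight, then submodular minimization exposes a violation. Otherwise, the whole sample turns out to lose much value when it is extended.

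\begin{lemma}\label{lem:largedefect}
Suppose that $B\ge64$, and let $x=B/(128\sqrt\nu)$. There is a polynomial time procedure that, with probability at least $e^{-2r}/n$, finds a pair of defect at least $\min\{x,x^2\}$.
\end{lemma}
\begin{proof}
Let $K=\max\{2,2x\}\le B/32$, $p'=16K/B\le1/2$ and $\theta=p'K/r$. The procedure executes $\Scan(f,\theta,1/2)$. Then it finds a set $Z$ minimizing the submodular function $Kg(Z)-\mu(Z)$ over the subsets of $Y^+=\{u\in Y\mid\mu_u>0\}$. It examines the pairs $(Z,\bar Z)$, $(Y,\bar Y)$ and $(U,\bar U)$ for all small $U$. We claim that, with probability at least $e^{-2r}/n$, either one of these pairs has defect larger than $K-1$, or
\begin{equation}\label{eq:alternative}
f(Y)-g(Y)>\sigma f(Y),\qquad\text{where}\quad\sigma=\frac B{8(3K+n\theta)}=\frac{B^2}{24KB+128\nu K^2}.
\end{equation}

Let us first see why the claim implies the lemma. If $x\ge1$, then $K=B/(64\sqrt\nu)$, which gives $\sigma>1$. Thus, \eqref{eq:alternative} is impossible, and we get a defect of at least $K-1\ge x$. If $x<1$, then $K=2$ and $B\le128\nu$, which gives $\sigma\ge B^2/(6656\nu)\ge x^2$. In this case both alternatives yield a defect of at least $x^2$.

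To prove the claim, we may assume that $f(U)\le Kg(U)$ for every small set $U$. Then every small subset of $T^*$ has $f$-value at most $K$. In particular, $f(\varnothing)\le K$, $\mu_u\le K$ for every $u\in S^*$, and every subset of $T^*$ has $f$-value at most $nK$. Let $\mathcal E$ be the event that $\mu(Y\cap S^*)>K$. We distinguish between two cases according to its probability in the $p'$-tilted scan.

Assume first that this probability is at least $1/n$. Consider the histories that end at the moment when $\mu(Y\cap S^*)$ first exceeds $K$. They partition $\mathcal E$, and in each of them this weight is at most $2K$. By Lemma~\ref{lem:tilt}, $\mathcal E$ has probability at least $e^{-2r}/n$ in the real scan. When $\mathcal E$ happens, $Kg(Y^+\cap S^*)\le K<\mu(Y^+\cap S^*)$, and so $Kg(Z)<\mu(Z)$. Since $Z\subseteq Y^+$, submodularity gives $\mu(Z)\le f(Z)$. Hence, $(Z,\bar Z)$ has defect larger than $K-1$.

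Assume now that this probability is less than $1/n$. All the expectations below refer to the tilted scan. We have $\bE[\mu(Y\cap S^*)]\le K+nK/n=2K$. Each $u\in S^*$ is added with probability at least $p'$ after its weight is determined. Therefore,
\[
\bE[\mu(S^*)]\le2K/p'=B/8\qquad\text{and}\qquad\bE[f(Y)]\le f(\varnothing)+\bE[\mu(Y)]\le3K+n\theta.
\]
Using submodularity twice, we get
\begin{align*}
f(Y)-g(Y)&\ge f(S^*\cup Y)-\mu(S^*)-f(T^*\cup Y)\\
&\ge f(S^*\cup(Y\cap T^*))-f(T^*)-\mu(S^*).
\end{align*}
Denote the last expression by $V$. Lemma~\ref{lem:sampling} gives $\bE[V]\ge B/2-1-B/8\ge B/4$, and so $\bE[V-\sigma f(Y)]\ge B/8$. Since $V\le nK\le nB/32$, the inequality $V>\sigma f(Y)$ holds with probability at least $4/n$. Thus, with probability at least $3/n$, Inequality~\eqref{eq:alternative} holds and $\mathcal E$ does not. By Lemma~\ref{lem:tilt} with $w=K$, Inequality~\eqref{eq:alternative} holds in the real scan with probability at least $3e^{-r}/n$.
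\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Repeat the procedures of Lemmata~\ref{lem:container} and~\ref{lem:smalldefect} $O(e^r)$ times, and the procedure of Lemma~\ref{lem:largedefect} $O(ne^{2r})$ times. Lemma~\ref{lem:smalldefect} gives the first term of the maximum. If $B<64$, then $1+\delta<256$, and the same lemma gives the second term. If $B\ge64$, then the second term follows from Lemma~\ref{lem:largedefect} because $x\ge\delta/(2^9\sqrt\nu)$.
\end{proof}

Whenever the next two proofs require $r>n$, we instead compute $\delta$ exactly, in time $\mathrm{poly}(n)\cdot2^n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was proved in Section~\ref{sec:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $r=\lceil2^{37}n/\rho\rceil$, so that $\nu\le2^{-37}\rho$. If $\rho=\sqrt{b/a}$, then $b/\nu^2>2^{18}a$. Otherwise, $b^2/\nu\ge2^{37}a(1+a)$, and both $b^2/\nu$ and $b/\sqrt\nu$ exceed $2^{18}a$. Hence, when $\delta\ge b$, we find a pair of defect larger than $a$ with probability at least $2/3$. When $\delta\le a$, there is no such pair.
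\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $d\le\delta$ be the defect found by a successful execution of the algorithm of Theorem~\ref{thm:upper}.

For the first part, considering the cases $\delta\le\sqrt\nu$ and $\delta>\sqrt\nu$ shows that $1+d=\Omega((1+\delta)/\sqrt\nu)$. Thus, $1/(1+d)$ approximates $m$ within a factor of $O(\sqrt\nu)$, and $r=\lceil O(n/\gamma^2)\rceil$ suffices. Conversely, a $\gamma$-approximation of $m$ solves $\mathrm{Gap}(1,2\gamma)$, for which $\rho=2\gamma^2$.

For the second part, $d/(1+d)$ approximates $1-m=\delta/(1+\delta)$ within a factor of $O(\nu^2)$, so $r=\lceil O(n/\sqrt\gamma)\rceil$ suffices. Conversely, let $b=1/\sqrt\gamma$ and $a=b/(4\gamma)$, for which $\rho\le4\sqrt\gamma$. The two cases of $\mathrm{Gap}(a,b)$ have $1-m\le a$ and $1-m\ge b/2=2\gamma a$, so a $\gamma$-approximation separates them.

The third part is the problem $\mathrm{Gap}(\eps/(1-\eps),1/m_0-1)$, for which $\rho=\Theta(1/\eps)$.
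\end{proof}

\paragraph{Remark.} Let $h_1\ge0$ and $h_2>0$ be monotone submodular functions with $h_1(\cN)>0$, and scale $h_1$ so that $h_1(\cN)\ge(n+1)h_2(\cN)$. Add an element $z$, and let $f(S)=h_1(S)+h_2(S)$ and $f(S+z)=h_2(S)$ for $S\subseteq\cN$. Then $f$ is submodular and $\delta(f)=\max_Sh_1(S)/h_2(S)\ge n+1$. Every pair $(S,T)$ of defect $d>0$ has $z\notin S$ and $h_1(S)/h_2(S)\ge d$. Thus, Theorem~\ref{thm:upper} gives a polynomial time $O(\sqrt{n/\log n})$-approximation for the ratio problem of~\cite{BIWB}.

\section{Certified Maximization subject to a Matroid Constraint}

In this section we prove Theorem~\ref{thm:certify}. The analyses of~\cite{MF} apply partial monotonicity to pairs whose smaller set is $OPT$, and an algorithm cannot examine such pairs. Our plan is to replace this step with an inequality whose error terms can be tested.

We discard the loops of the matroid, and denote its polytope by $P$. Let $O=OPT$, and let $\vo$ be its characteristic vector. The theorem is trivial if $f(O)=0$, so in the analysis we scale $f$ to have $f(O)=1$. Small sets are independent, and hence $0\le f\le n$.

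For $\vx\in[0,1]^\cN$, let $\RSet(\vx)$ contain each element $u$ independently with probability $x_u$. Let $F(\vx)=\bE[f(\RSet(\vx))]$ and $F_O(\vx)=\bE[f(O\cup\RSet(\vx))]$, and define $G$ and $G_O$ from $g$ in the same way. The gradients of these functions are coordinate-wise non-increasing, so the functions are concave along non-negative directions~\cite{CCPV}. Given $\vx\in P$, Pipage Rounding outputs in polynomial time an independent set of expected value at least $F(\vx)$, even when $f$ is not monotone~\cite{CCPV,Vondrak}. Thus, $F\le1$ on $P$, and by concavity and non-negativity,
\begin{equation}\label{eq:scale}
F(\vx)\le t\qquad\text{for all }t\ge1\text{ and }\vx\in[0,1]^\cN\cap tP.
\end{equation}

\subsection{An Inequality with Testable Errors}

Fix $\vy\in P$. Below, functions of vectors are applied coordinate-wise, and $\odot$ is the coordinate-wise product. For $z\in(0,1]$ and $s\ge0$, define
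\[
\vx_z=1-e^{-z\vy},\qquad\vw_{z,s}=1-e^{-3s\vy/z},\qquad\vr_{z,s}=\tfrac z3\vw_{z,s},\qquad\vl_{z,s}=(1-\vw_{z,s})\odot\nabla F(\vr_{z,s}).
\]
Let $W=\RSet(\vw_{z,s})$, and let $R$ contain each element of $W$ independently with probability $z/3$. Then $R$ is distributed like $\RSet(\vr_{z,s})$. Let $X=R\cup(O\cap W)$. Our two error terms are
\[
\Delta_{z,s}=\bE[f(X)-g(X)]\qquad\text{and}\qquad\Gamma_z=F(\vr_{z,1/\eps})-G(\vr_{z,1/\eps}).
\]
Both are non-negative. In expectations over $z$ and $s$, these parameters are independent and uniform in $(0,1]$ and $[0,1/\eps]$, respectively.

\begin{lemma}\label{lem:union}
For every $z\in(0,1]$,
\[
F_O(\vx_z)\ge1-z\cdot\bE_s[\langle\vl_{z,s},\vo-\vy\rangle+\Delta_{z,s}]-z\eps(\Gamma_z+2).
\]
\end{lemma}
\begin{proof}
We omit the subscript $z$ from $\vw$, $\vr$, $\vl$ and $\Delta$. Let $\vd=\vx_z/z$. Its coordinates are at most $(1-e^{-z})/z\le1-z/3$, so $\vr_s+\vd\in[0,1]^\cN$. Since $(1-e^{-t\vy})/t$ is non-increasing in $t$, we also have $\vr_{s+1}-\vr_s\le\vr_1\le\vd$. Therefore,
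\begin{equation}\label{eq:shift}
\frac{F_O(\vx_z)-1}z\ge F_O(\vd)-F_O(\mathbf0)\ge F_O(\vr_s+\vd)-F_O(\vr_s)\ge G_O(\vr_{s+1})-F_O(\vr_s),
\end{equation}
where the first inequality uses concavity, the second holds since $\nabla F_O$ is non-increasing, and the third holds since $g$ is monotone and $g\le f$.

By submodularity, $f(O\cup R)\le f(X)+\sum_{u\in O\setminus W}f(u\mid R)$. The expectation of the last sum is $\langle\vl_s,\vo\rangle$. As $g(X)\le g(O\cup R)$, we get
\begin{equation}\label{eq:outside}
F_O(\vr_s)\le G_O(\vr_s)+\Delta_s+\langle\vl_s,\vo\rangle.
\end{equation}

Next, $G_O(\vr_s)$ is non-decreasing in $s$, and $G_O(\vr_1)\le f(O)+F(\vr_1)\le2$ because $\vr_1\le\vy$. Thus,
\begin{align*}
\bE_s[G_O(\vr_{s+1})-G_O(\vr_s)]&=\eps\int_{1/\eps}^{1/\eps+1}G_O(\vr_s)\,ds-\eps\int_0^1G_O(\vr_s)\,ds\\
&\ge\eps[G(\vr_{1/\eps})-2]=\eps F(\vr_{1/\eps})-\eps(\Gamma_z+2).
\end{align*}
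By the chain rule, $\frac d{ds}F(\vr_s)=\langle\vl_s,\vy\rangle$, and so $\eps F(\vr_{1/\eps})\ge\bE_s[\langle\vl_s,\vy\rangle]$. The lemma now follows by plugging~\eqref{eq:outside} into~\eqref{eq:shift} and averaging over $s$.
\end{proof}

The term $\langle\vl_{z,s},\vo-\vy\rangle$ need not be small. However, it is linear in $\vo-\vy$, and so it can be absorbed into an ascent direction. Define
\[
\vv(\vy)=\bE_{z,s}\left[e^{z-1}\big((1-\vx_z)\odot\nabla F(\vx_z)+z\,\vl_{z,s}\big)\right].
\]
The first summand is the non-oblivious direction of~\cite{FW,ZDCHY}, taken along a path like that of Measured Continuous Greedy~\cite{FNS}. The second summand is our correction. Inequalities of the next form, combined with online gradient ascent, also underlie the recent algorithms of~\cite{AD,AL,CGLSZ}.

\begin{corollary}\label{cor:comparison}
For every $\vy\in P$,
\[
F(\vx_1)\ge1-1/e-\langle\vv(\vy),\vo-\vy\rangle-\bE_{z,s}[z\Delta_{z,s}]-\eps(\bE_z[\Gamma_z]+2).
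\]
\end{corollary}
\begin{proof}
Submodularity and the chain rule give
\[
\langle(1-\vx_z)\odot\nabla F(\vx_z),\vo-\vy\rangle\ge F_O(\vx_z)-F(\vx_z)-\tfrac d{dz}F(\vx_z).
\]
Plug in Lemma~\ref{lem:union}, multiply by $e^{z-1}\le1$, and integrate over $z$. The corollary follows since $\int_0^1e^{z-1}dz=1-1/e$ and
\[
\int_0^1e^{z-1}\left[F(\vx_z)+\tfrac d{dz}F(\vx_z)\right]dz=F(\vx_1)-f(\varnothing)/e\le F(\vx_1).\qedhere
\]
\end{proof}

\subsection{Analysis of the Certifying Algorithm}

We first eliminate the linear term of Corollary~\ref{cor:comparison}.

\begin{lemma}\label{lem:ascent}
In time $\mathrm{poly}(n,1/\eps)$, one can sample a vector $\vy\in P$ with $\bE[\langle\vv(\vy),\vo-\vy\rangle]\le\eps$.
\end{lemma}
\begin{proof}
Let $f_{\max}\le1$ be the largest value of a small set. By sampling $z$, $s$ and one random set for each of the two gradients, we get an unbiased estimate of $\vv(\vy)$ whose Euclidean norm is at most $H=2n^{3/2}f_{\max}$. The diameter of $P$ is at most $\sqrt n$, and Euclidean projection onto $P$ takes polynomial time~\cite{Fujishige}.

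Given any sequence $\hat\vv_1,\dots,\hat\vv_J$ of vectors of norm at most $H$, online projected gradient ascent~\cite{Zinkevich} chooses each $\vy_i\in P$ before seeing $\hat\vv_i$, and guarantees $\sum_i\langle\hat\vv_i,\vo-\vy_i\rangle=O(H\sqrt{nJ})$. Let $\hat\vv_i$ be a fresh estimate of $\vv(\vy_i)$. Taking expectations shows that a uniformly random iterate has the required property for some $J=O(n^4/\eps^2)$.
\end{proof}

Our algorithm consists of $\lceil2n/\eps^3\rceil$ independent executions of Algorithm~\ref{alg:trial}. It outputs the best independent set and the pair of largest defect that they produce.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{A Single Trial}\label{alg:trial}
Sample $\vy$ using Lemma~\ref{lem:ascent}, and then sample $z$, $s$, $W$ and $R$.\;
Execute Random Deletion on $\bar W$ with $p=\eps$, skipping the elements of $R$. Let $Y$ be the result.\;
Sample $R'=\RSet(\vr_{z,1/\eps})$.\;
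Apply Pipage Rounding to $\vx_1\le\vy$ to get an independent set $I$.\;
\Return $I$ and the pairs $(Y,\bar W)$ and $(R',\overline{R'})$.
\end{algorithm}

Call a trial \emph{violating} if one of its two pairs has defect larger than $\eps^3$.

\begin{lemma}\label{lem:trial}
If a trial is violating with probability at most $\eps^3/n$, then $\bE[f(I)]\ge1-1/e-14\eps$.
\end{lemma}
\begin{proof}
Let $\Lambda=f(Y)-f(\bar W)$, and condition on $\vy$, $z$, $s$, $W$ and $R$. The second line of the trial is an execution of Random Deletion on $\bar W\setminus R$ for the non-negative submodular function $Z\mapsto f(R\cup Z)-g(R)$. By Lemma~\ref{lem:closure}, some set $T$ with $X\subseteq T\subseteq\bar W$ has $f(T)=g(X)$. Applying Lemma~\ref{lem:deletion} to $X\setminus R$ and $T\setminus R$, the conditional expectation of $\Lambda$ is at least
\[
\eps\big[(1-\eps)(f(X)-g(X))-\eps(g(X)-g(R))\big]\ge\tfrac\eps2(f(X)-g(X))-\eps^2,
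\]
where the inequality holds since $g(X)-g(R)\le g(O)\le1$. Multiplying by $z$ and removing the conditioning, we get
\[
\bE[z\Delta_{z,s}]\le2\eps+\tfrac2\eps\,\bE[z\Lambda].
\]

We always have $\Lambda\le n$, and in a non-violating trial $\Lambda\le\eps^3f(\bar W)\le\eps^3f(W)$. Since $\vw_{z,s}\le3\vy/(\eps z)$, Inequality~\eqref{eq:scale} gives $\bE[zf(W)]\le3/\eps$. Hence, $\bE[z\Lambda]\le3\eps^2+\eps^3\le4\eps^2$, and so $\bE[z\Delta_{z,s}]\le10\eps$. Similarly, since $\vr_{z,1/\eps}\le\vy/\eps$,
\[
\bE[\Gamma_z]=\bE[f(R')-g(R')]\le\eps^3\,\bE[f(R')]+\eps^3\le\eps^2+\eps^3\le1.
\]
Plugging these bounds and Lemma~\ref{lem:ascent} into Corollary~\ref{cor:comparison} yields
\[
\bE[f(I)]\ge\bE[F(\vx_1)]\ge1-1/e-\eps-10\eps-3\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certify}]
If a trial is violating with probability larger than $\eps^3/n$, then some trial is violating with probability at least $1-e^{-2}>2/3$. Otherwise, Lemma~\ref{lem:trial} applies. Since $0\le f(I)\le1$, each trial then has $f(I)\ge1-1/e-15\eps$ with probability at least $\eps$. Thus, some trial has this property with probability at least $1-e^{-2}$.
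\end{proof}

\section{Conclusion}

We have determined the query complexity of estimating the monotonicity ratio for all values of the parameters, up to a polynomial factor and a constant in the exponent. The answer shows that lower bounds on this ratio must in general come from the structure of the objective, as they do in the applications of~\cite{MF}. Nevertheless, for nearly monotone functions, an approximation ratio close to $1-1/e$ can be certified from oracle access alone.

Theorem~\ref{thm:certify} certifies a ratio of $1-1/e-O(\delta^{1/3})$, whereas a ratio of $1-1/e-O(\delta)$ is known to hold when a bound on $\delta$ is promised. We do not know whether this loss is necessary. In particular, it remains open whether the full guarantee $m(1-1/e)+(1-m)/e$ can be certified for every $m$.

\end{document}
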